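\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{Removing the Impact of the Sampling Period in Adaptive Dynamic Programming for Stochastic LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
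Adaptive dynamic programming (ADP) for the stochastic linear quadratic regulator (LQR) replaces stochastic integrals by sums over state samples. Cao et al.\ (2024) bounded the resulting error in the Riccati solution by $O(h)$, where $h$ is the sampling period, assuming exact expectations and a contraction property. We show that for controllable systems this error can be removed at every $h>0$. We keep the Euler--Maruyama sums, use a periodic exploration signal, and weight each sample by a function of its phase. With exact expectations, the error is zero in steady state and exponentially small after a waiting time. With $N$ samples of a single trajectory, policy iteration converges from any admissible gain, and its error is at most $C\sqrt{\log(1/\delta)/N}$ with probability $1-\delta$, provided that $N\min(h,1)\ge C\log(1/\delta)$. One constant $C$ works for all $h\in(0,\infty)$. No rank condition, contraction property or moment beyond the second is assumed. If the input noise is not recorded, $N$ is replaced by $N\min(h,1)$. A scalar example shows that both rates are optimal in $N$, $h$ and $\delta$ over all exploration signals and estimators.
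\end{abstract}

\section{Introduction}\label{sec.intro}

Many controlled systems evolve in continuous time under noise that grows with the state and the input. Human motor control is a standard example. When the dynamics are linear but unknown, adaptive dynamic programming (ADP) finds the optimal regulator by a policy iteration (PI) whose coefficients are integrals along trajectories \citep{jiang2011,bian2016}. Sensors report the state only once every $h$ time units, so these integrals must be computed from samples.

\citet{cao2024} studied the effect of this computation. Their main theorem states that, with Euler--Maruyama sums, the value matrices of PI satisfy
\begin{equation}\label{eq.old}
\lim_{k\to\infty}\|\hat P_k-P^*\|_F\le Ch .
\end{equation}
It assumes that the expectations of the data are known exactly, that the data matrix is square and invertible, and that the Newton map of the Riccati equation is a contraction.

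Other work reduces the bias or accounts for finite data. \citet{caopan2024} use better quadrature rules for deterministic systems. Given the exact transition law, \citet{zhu2025} obtain error $O(h^i)$ for any order $i$, and exact recovery of the gain in certain undiscounted LQR problems. For additive noise and $N$ independent transitions, \citet{yao2026} prove a gain error of order $(Nh)^{-1/2}+h$ for small $h$, which is $N^{-1/3}$ at the best period. For one trajectory of a system with multiplicative noise, \citet{liu2026} estimate the drift with error of order $(Nh)^{-1/2}+h$, assuming $h\le1$, twelve bounded moments and persistent excitation. \citet{zhou2025} avoid discretization error under additive noise, at a period chosen from prior knowledge of the dynamics. These finite-sample guarantees all restrict $h$. One obstacle is aliasing: different continuous-time systems can have the same sampled transitions \citep{hansen1983}.

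We start from the observation that ADP does not need sampled transitions. Under periodic exploration, the law of the state becomes periodic. Samples that are far apart in time can then have phases that cover the period evenly, and a Riemann sum over them is accurate even when $h$ is large. This leads to three results for controllable systems.
\begin{itemize}
\item With exact expectations, as in \citet{cao2024}, a phase-weighted form of their regression has no computational error in steady state, at any $h>0$. From a fixed initial state, the right side of \eqref{eq.old} becomes $C\ee^{-\lambda\tau}$, where $\tau$ is a waiting time and $C,\lambda$ do not depend on $h$ (Theorem~\ref{thm.exact}).
\item With $N$ samples of one trajectory, the error is $O(\sqrt{\log(1/\delta)/N})$ and the excess cost is $O(\log(1/\delta)/N)$, uniformly over $h\in(0,\infty)$. Every gain produced by PI is admissible. If the input noise, which \citet{cao2024} assume known, is unavailable, the same holds with $N\min(h,1)$ in place of $N$. This is our main result (Theorem~\ref{thm.main}).
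\item No choice of exploration signal and estimator improves these rates in the worst case (Theorem~\ref{thm.lower}).
\end{itemize}

Several ingredients are known. Weighting a differential equation by known functions is the modulating function method of \citet{shinbrot1957}. Generator moment conditions for stationary processes, which do not involve the sampling period, are due to \citet{hansen1995}. Multisine inputs are known to identify linear transfer functions from slow samples \citep{huang2022,gonzalez2024}, and tones with distinct pairwise sums are a classical probe of quadratic responses \citep{boyd1983}. Robustness of PI to small errors was proved for deterministic LQR by \citet{pang2022}, and \citet{yao2026} analyze PI with one fixed empirical operator. We also use the median device of \citet{nemirovsky1983}. What is new here is the error bound that is uniform in $h$, the proof of excitation under state- and control-dependent noise, and the matching lower bound.

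Section~\ref{sec.problem} states the problem. Section~\ref{sec.error} bounds the error in the data used by PI, and Section~\ref{sec.conv} carries this bound through the iteration. Section~\ref{sec.lower} proves the lower bound, and Section~\ref{sec.conclusion} discusses limitations.

\textbf{Notations:} $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, extended bilinearly to complex matrices. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. The letters $c,C,\lambda$ denote positive constants, and $c,C$ may change from line to line.

\section{Problem Formulation}\label{sec.problem}

We use the model of \citet{bian2016} and \citet{cao2024}:
\begin{equation}\label{eq.sde}
\rd x=(Ax+Bu)\rd t+B\rd w,\qquad
\rd w=\sum_{i=1}^{q_1}F_ix\rd w_{1i}+\sum_{i=1}^{q_2}G_iu\rd w_{2i},\qquad x(0)=x_0 .
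\end{equation}
Here $x\in\R^n$, $u\in\R^m$, and $W=(w_1,w_2)$ is a standard Brownian motion for a filtration $\{\mathcal F_t\}$. The matrices $A,B,F_i,G_i$ are unknown. The cost is $\E\int_0^\infty(x^\top Qx+u^\top Ru)\rd t$, with known $Q\succeq0$ and $R\succ0$. For $P\in\mathbb S^n$ and $K\in\R^{m\times n}$, put
\begin{gather*}
\Pi_P=\sum_iF_i^\top B^\top PBF_i,\qquad \Sigma_P=\sum_iG_i^\top B^\top PBG_i,\\
\cA_K(P)=(A-BK)^\top P+P(A-BK)+\Pi_P+K^\top\Sigma_PK .
\end{gather*}

\begin{definition}[Admissible gain]
A gain $K$ is admissible if $u=-Kx$ makes \eqref{eq.sde} asymptotically stable in mean square. Equivalently, the operator $\cA_K$ on $\mathbb S^n$ is Hurwitz.
\end{definition}

\begin{assumption}\label{ass}
An admissible gain $K_0$ is known, $[A,BF_1,\dots,BF_{q_1}\,|\,\sqrt Q]$ is observable, and $(A,B)$ is controllable.
\end{assumption}

The first two conditions are those of \citet{cao2024}. The third replaces their rank condition on the data, and Remark~\ref{rem.ctrb} shows that it cannot simply be dropped.

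We fix a compact set $\cP$ of systems $(A,B,F_i,G_i)$ that satisfy Assumption~\ref{ass} with the same $K_0$. A single system is allowed, and the algorithms do not use $\cP$. \emph{Unless stated otherwise, constants depend only on $\cP,K_0,Q,R,x_0$. They never depend on $h$, $N$ or $\delta$.}

The cost of an admissible gain is $x_0^\top P_Kx_0$, where
\begin{equation}\label{eq.lyap}
\cA_K(P_K)+Q+K^\top RK=0 .
\end{equation}
Write $s_K=(P_K,B^\top P_K,\Sigma_{P_K})$. Exact PI is the iteration
\begin{equation}\label{eq.pi}
(P_k,Y_k,S_k)=s_{K_k},\qquad K_{k+1}=(S_k+R)^{-1}Y_k .
\end{equation}

\begin{remark}[Known facts on exact PI]\label{rem.pi}
Under Assumption~\ref{ass}, the Riccati equation
\[
A^\top P+PA+\Pi_P+Q-PB(\Sigma_P+R)^{-1}B^\top P=0
\]
has a unique solution $P^*\succ0$, and $K^*=(\Sigma_{P^*}+R)^{-1}B^\top P^*$ is admissible and optimal. All gains in \eqref{eq.pi} are admissible, and $(P_k,K_k)\to(P^*,K^*)$. See \citet{kleinman1969}, \citet{mclane1971} and \citet[Theorem~1]{bian2016}. Completing the square gives, for admissible $K$,
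\begin{equation}\label{eq.gap}
\cA_K(P_K-P^*)=-(K-K^*)^\top(\Sigma_{P^*}+R)(K-K^*).
\end{equation}
\end{remark}

Data are generated by $u=-K_0x+e$, where $e$ is a known exploration signal. As in \citet{cao2024}, this input acts in continuous time and the state is recorded at the times $jh$. That paper also takes the noisy exploration $\rd\hat w=e\rd t+\rd w$ as known. Since $e$ is known, recording $\hat w$ at the times $jh$ gives the increments of $w$ between samples. We treat both possibilities and set
\begin{equation}\label{eq.kappa}
\kappa=\begin{cases}1&\text{if $x$ and $\hat w$ are recorded},\\ \min(h,1)&\text{if only $x$ is recorded}.\end{cases}
\end{equation}
We ask three questions.
\begin{enumerate}[label=\textbf{Q\arabic*:}]
\item Can Euler--Maruyama sums be made accurate without making $h$ small?
\item How accurate are the data for PI when only $N$ samples of one trajectory are available?
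\item What is the error at convergence, and can another method do better?
\end{enumerate}

\section{Computational Error Analysis}\label{sec.error}

To answer \textbf{Q1}, we first specify the exploration. Let
\[
d=n+\tfrac12n(n+1),\qquad L=m(d+2),\qquad \nu=6L^3,\qquad a_i=3L^3+2Li^2+i\quad(1\le i\le L).
\]
Let $v_1,\dots,v_L$ list each standard basis vector of $\R^m$ exactly $d+2$ times. For a base frequency $\omega\in[1,3]$, to be chosen below, apply
\begin{equation}\label{eq.input}
u(t)=-K_0x(t)+e(\theta_t),\qquad \theta_t=\omega t,\qquad e(\theta)=\sum_{i=1}^L2\cos(a_i\theta)\,v_i .
\end{equation}
The amplitude and bandwidth of $e$ are bounded independently of $h$.

The sum $a_i+a_j$ determines $i+j$ through its residue modulo $2L$. It therefore determines $i^2+j^2$, and so $\{i,j\}$. Also $\nu/2<a_i\le\nu$. Hence
\begin{equation}\label{eq.sidon}
a_i+a_j=\pm a_{i'}\pm a_{j'}\quad\text{only if both signs are $+$ and }\{i',j'\}=\{i,j\}.
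\end{equation}
Our phase weights are $\Phi=\{1\}\cup\{\cos k\theta,\ \sin k\theta:1\le k\le2\nu\}$.

Let $\eta=(A,B,\Pi,\Sigma)$ range over the finite-dimensional vector space in which $A,B$ are arbitrary matrices and $\Pi:\mathbb S^n\to\mathbb S^n$, $\Sigma:\mathbb S^n\to\mathbb S^m$ are arbitrary linear maps. Denote the true value by $\eta^*$. For a smooth function $f(\theta,x)$ that is $2\pi$-periodic in $\theta$, define
\[
\cG_\eta f=(Ax+Bu)^\top\nabla f+\tfrac12\big(x^\top\Pi_{\nabla^2f}\,x+u^\top\Sigma_{\nabla^2f}\,u\big),\qquad
\cL f=\omega\,\partial_\theta f+\cG_{\eta^*}f ,
\]
where $u=-K_0x+e(\theta)$ and $\nabla$ acts on $x$. Write $f_t=f(\theta_t,x(t))$ and $B\rd w=\sigma_t\rd W$, where $\sigma$ is linear in $(x,e(\theta))$. It\^o's formula reads
\begin{equation}\label{eq.ito}
\rd f_t=(\cL f)_t\rd t+\nabla f_t^\top B\rd w .
\end{equation}

\begin{lemma}[Periodic steady state]\label{lem.periodic}
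Any two solutions $x,x'$ of \eqref{eq.sde} and \eqref{eq.input} driven by the same Brownian motion satisfy, for $t\ge s$,
\begin{equation}\label{eq.contract}
\begin{aligned}
\E\big[\|x(t)-x'(t)\|^2\mid\mathcal F_s\big]&\le C\ee^{-2\lambda(t-s)}\|x(s)-x'(s)\|^2,\\
\E\big[\|x(t)\|^2\mid\mathcal F_s\big]&\le C\ee^{-2\lambda(t-s)}\|x(s)\|^2+C .
\end{aligned}
\end{equation}
There are laws $\mu_\theta$ on $\R^n$, $2\pi$-periodic in $\theta$ and with second moments at most $C$, such that $x(s)\sim\mu_{\theta_s}$ implies $x(t)\sim\mu_{\theta_t}$. They are jointly continuous in $\theta$, $\omega$ and the system, in the quadratic Wasserstein distance.
\end{lemma}

\begin{proof}
The matrix $X_0=-\cA_{K_0}^{-1}(I)$ is positive definite and continuous on $\cP$. Let $V(x)=x^\top X_0x$. The difference $x-x'$ solves the equation with $e=0$, for which the drift of $V$ is $-\|x-x'\|^2$. With exploration, $\cL V\le-\|x\|^2+C\|x\|+C\le-2\lambda V+C$. Gronwall's inequality gives \eqref{eq.contract}.

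Extend $W$ to negative times. Let $y^s$ be the value at time $0$ of the solution started from $0$ at time $-s$ with exploration $e(\theta+\omega t)$. By \eqref{eq.contract}, $\|y^s-y^{s'}\|_2\le C\ee^{-\lambda s}$ for $s'\ge s$. Define $\mu_\theta$ as the law of the $L^2$ limit. Periodicity is clear, and the flow property gives the invariance. Each $y^s$ is $L^2$-continuous in $\theta$, $\omega$ and the system. The convergence is uniform, so the limit is continuous too.
\end{proof}

For a function $g(\theta,x)$, write
\[
\bar g(\theta)=\int g(\theta,x)\,\mu_\theta(\mathrm dx),\qquad \mu(g)=\frac1{2\pi}\int_0^{2\pi}\bar g(\theta)\rd\theta .
\]
If $g$ is continuous with at most quadratic growth, then $\mu(g)$ is continuous on $\cP\times[1,3]$ by Lemma~\ref{lem.periodic}.

Call a family of smooth functions $g(\theta,x)$, periodic in $\theta$, \emph{regular} if each function $(1+\|x\|)^{|\beta|}|\partial_\theta^a\partial_x^\beta g|$ is bounded uniformly over the family. Its members are uniformly bounded and Lipschitz. The operators $\cL$, $\cG_\eta$ with $\|\eta\|\le1$, and $g\mapsto\sigma^\top\nabla g$ preserve regularity, uniformly over $\cP\times[1,3]$. Indeed, each multiplies $x$-derivatives of order $k$ by polynomials in $x$ of degree at most $k$. Taking expectations in \eqref{eq.ito} in steady state gives
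\begin{equation}\label{eq.mean}
\omega\,\bar g'=\overline{\cL g},\qquad \mu(\cL g)=0 .
\end{equation}
This holds for regular $g$. By the usual moment equations, it also holds for polynomials of degree at most two in $x$ with smooth periodic coefficients.

The next lemma proves the excitation that is usually assumed. Let $z=(x^\top,u^\top)^\top$.

\begin{lemma}[Excitation]\label{lem.excite}
For every $\omega\in[1,3]$, the functions $\bar z$ and $\overline{zz^\top}$ are trigonometric polynomials of degrees at most $\nu$ and $2\nu$. The values of $\bar z$ span $\R^{n+m}$, and the values of $\overline{zz^\top}$ span $\mathbb S^{n+m}$.
\end{lemma}

\begin{proof}
We may replace $z$ by $\zeta=(x^\top,e^\top)^\top$, which is an invertible linear image of it. The matrix $A_0=A-BK_0$ is Hurwitz, since mean-square stability implies stability of the mean. The pair $(A_0,B)$ is controllable. With $U(\xi)=(\xi I-A_0)^{-1}B$, this means that $b^\top U\equiv0$ implies $b=0$.

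\emph{First moments.} The unique periodic solution of $\omega\bar x'=A_0\bar x+Be$ has Fourier coefficient $U(\pm\ii\omega a_i)v_i$ at frequency $\pm a_i$, and no other frequencies. Suppose $b_1^\top\bar x+b_2^\top e\equiv0$. For each basis vector $v$, the rational function $b_1^\top U(\xi)v+b_2^\top v$ has numerator of degree at most $n$ and has $d+2$ zeros. It therefore vanishes identically. Letting $\xi\to\infty$ gives $b_2=0$, and then $b_1=0$.

\emph{Second moments.} Let $Z=\overline{\zeta\zeta^\top}$, with upper left block $X=\overline{xx^\top}$. By \eqref{eq.mean}, for all $P\in\mathbb S^n$,
\begin{equation}\label{eq.second}
\omega\langle P,X'\rangle=\langle\cM(P),Z\rangle,\qquad
\cM(P)=\begin{bmatrix}\cA_{K_0}(P)&PB-K_0^\top\Sigma_P\\ B^\top P-\Sigma_PK_0&\Sigma_P\end{bmatrix}.
\end{equation}
This is a stable linear equation for $X$, forced by a linear function of $\bar xe^\top$ and $ee^\top$. Its periodic solution is unique and has degree at most $2\nu$.

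Take $i\ne j$ and put $v=v_i$, $v'=v_j$. By \eqref{eq.sidon}, the Fourier coefficient of $Z$ at $a_i+a_j$ is the value at $(\xi,\xi')=(\ii\omega a_i,\ii\omega a_j)$ of the symmetric rational matrix $Z_{v,v'}(\xi,\xi')$ with blocks
\begin{gather*}
Z_{ee}=vv'^\top+v'v^\top,\qquad Z_{xe}=U(\xi)vv'^\top+U(\xi')v'v^\top,\\
Z_{xx}=(\xi+\xi'-\cA_{K_0}^*)^{-1}\,\mathcal R(Z_{xe},Z_{ee}).
\end{gather*}
Here $\cA_{K_0}^*$ is the adjoint of $\cA_{K_0}$, and $\mathcal R$ is the fixed linear forcing map in \eqref{eq.second}.

Let $\cV=\{H\in\mathbb S^{n+m}:\langle H,Z\rangle\equiv0\}$. We must show that $\cV=\{0\}$. Fix $H\in\cV$ and basis vectors $v,v'$. The function
\[
\det(\xi I-A_0)\,\det(\xi'I-A_0)\,\det(\xi+\xi'-\cA_{K_0}^*)\,\langle H,Z_{v,v'}(\xi,\xi')\rangle
\]
is a polynomial of degree at most $d$ in each variable. For each of the $d+2$ indices $i$ with $v_i=v$, it vanishes at $(\ii\omega a_i,\ii\omega a_j)$ for at least $d+1$ indices $j$. Hence it vanishes identically.

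Fix $\xi'>0$ and let $\xi\to+\infty$. Then $U(\xi)\to0$ and $Z_{xx}\to0$, so
\[
v^\top H_{ex}U(\xi')v'+v^\top H_{ee}v'=0 .
\]
This holds for all $v,v'$. Letting $\xi'\to\infty$ gives $H_{ee}=0$, and controllability then gives $H_{ex}=0$. Thus $\cV=\{\mathrm{diag}(P,0):P\in\cV_0\}$ for a subspace $\cV_0$ of $\mathbb S^n$.

If $P\in\cV_0$, then $\langle P,X\rangle\equiv0$, so $\cM(P)\in\cV$ by \eqref{eq.second}. It follows that $\Sigma_P=0$, $PB=0$ and $\cA_{K_0}(P)\in\cV_0$. Since $PB=0$ implies $\Pi_P=0$, we get $A_0^\top P+PA_0\in\cV_0$. Now suppose $PA_0^kB=0$ for all $P\in\cV_0$, as is true for $k=0$. Then
\[
0=(A_0^\top P+PA_0)A_0^kB=PA_0^{k+1}B .
\]
By induction and controllability, $\cV_0=\{0\}$.
\end{proof}

We now insert the phase weights into the ADP equation. We have $\cL(x^\top Px)=z^\top\cH(P)z$, where
\[
\cH(P)=\begin{bmatrix}A^\top P+PA+\Pi_P&PB\\B^\top P&\Sigma_P\end{bmatrix}.
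\]
The matrix
\[
H_K(Y,S)=\begin{bmatrix}K^\top Y+Y^\top K-K^\top(S+R)K-Q&Y^\top\\Y&S\end{bmatrix}
\]
involves no unknown system coefficients. By \eqref{eq.lyap}, for admissible $K$,
\begin{equation}\label{eq.iff}
\cH(P)=H_K(Y,S)\iff(P,Y,S)=s_K .
\end{equation}

Choose a prime $N>\max(4\nu,2\pi/h)$. The interval $[Nh/2\pi,\,3Nh/2\pi]$ has length greater than $2$, so it contains an integer $M$ not divisible by $N$. Put $\omega=2\pi M/(Nh)\in[1,3]$. Take samples at $t_j=\tau+jh$, where the waiting time $\tau$ is a sampling time. For $\varphi\in\Phi$, form the expected sums
\[
D_\varphi=\frac1{Nh}\E\big[(\varphi xx^\top)_{t_N}-(\varphi xx^\top)_{t_0}\big]-\frac\omega N\sum_{j=0}^{N-1}\E(\varphi'xx^\top)_{t_j},\qquad
I_\varphi=\frac1N\sum_{j=0}^{N-1}\E(\varphi zz^\top)_{t_j}.
\]
A gain $K$ is evaluated by the least-squares solution $(P,Y,S)\in\mathbb S^n\times\R^{m\times n}\times\mathbb S^m$ of
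\begin{equation}\label{eq.adp}
\langle P,D_\varphi\rangle=\langle H_K(Y,S),I_\varphi\rangle,\qquad\varphi\in\Phi .
\end{equation}
For $\varphi=1$ and $K=K_0$, this is the expected Euler--Maruyama form of equation (4a) of \citet{cao2024}, with the same unknowns.

\begin{theorem}[Exact evaluation]\label{thm.step}
Let $y=(D_\varphi,I_\varphi)_{\varphi\in\Phi}$ and $y^*=\big(-\omega\mu(\varphi'xx^\top),\,\mu(\varphi zz^\top)\big)_{\varphi\in\Phi}$.
\begin{enumerate}[label=(\roman*)]
\item If $x(0)\sim\mu_0$, then $y=y^*$. If $x(0)=x_0$, then $\|y-y^*\|\le C\ee^{-\lambda\tau}$.
\item For every $\omega\in[1,3]$ and every admissible $K$, equation \eqref{eq.adp} with data $y^*$ has the unique solution $s_K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In steady state the boundary term vanishes, because $\omega Nh\in2\pi\mathbb Z$. By Lemma~\ref{lem.excite}, the summands are values of trigonometric polynomials of degree at most $4\nu<N$. Since $M$ and $N$ are coprime, the phases $\theta_{t_j}$ are $N$ distinct, equally spaced points on the circle. Their averages therefore equal the means over a period, and $y=y^*$.

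For the start at $x_0$, couple the solution with a steady-state solution. By \eqref{eq.contract} and the Cauchy--Schwarz inequality, $\|\E(zz^\top)_t-\overline{zz^\top}(\theta_t)\|\le C\ee^{-\lambda t}$. As $Nh>2\pi$, the bound follows.

(ii) The identity $\mu(\cL(\varphi\,x^\top Px))=0$ turns \eqref{eq.adp} into
\[
\langle\cH(P)-H_K(Y,S),\,\mu(\varphi zz^\top)\rangle=0,\qquad\varphi\in\Phi .
\]
A trigonometric polynomial of degree at most $2\nu$ that is orthogonal to $\Phi$ is zero. By Lemma~\ref{lem.excite}, these equations are thus equivalent to $\cH(P)=H_K(Y,S)$. Now apply \eqref{eq.iff}.
\end{proof}

We turn to \textbf{Q2}. Replacing the expectations above by sample values raises a difficulty, because admissibility does not bound the variance of $xx^\top$. For example, $\rd x=-x\rd t+x\rd W$ has $\E x^2=\ee^{-t}x_0^2$ but $\E x^4=\ee^{2t}x_0^4$. We therefore use the bounded test functions
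\begin{equation}\label{eq.test}
f_{p,\varphi,\psi}(\theta,x)=\varphi(\theta)\,\frac{\psi(2^{-p}x)}{1+\|2^{-p}x\|^2},
\end{equation}
where $p=0,1,2,\dots$, $\varphi\in\Phi$, and $\psi$ is a monomial of degree one or two. This family is regular, because $|\partial_\theta^a\partial_x^\beta f_{p,\varphi,\psi}|\le C_{a,\beta}(2^p+\|x\|)^{-|\beta|}$.

We also change the choice of $\omega$, so that it suits every sample size. Let $\gamma_0=(\sqrt5-1)/2$ and
\[
\Lambda=\{M+\gamma_0:M=1,2,\dots\}\cup\{1/(M+\gamma_0):M=1,2,\dots\}.
\]
This set accumulates at $0$ and $\infty$, and consecutive elements have ratio less than $3$. So for every $h>0$ we can choose
\begin{equation}\label{eq.omega}
\omega\in[1,3]\quad\text{with}\quad\alpha:=\omega h/2\pi\in\Lambda .
\end{equation}
For the rest of this section, \eqref{eq.omega} is in force. A \emph{window} consists of sampling times $t_j=t_0+jh$ for $0\le j\le N_s$, and has length $T=N_sh$.

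\begin{lemma}[Quadrature at every sampling period]\label{lem.quad}
For every $2\pi$-periodic $g\in C^2(\R)$ and every window,
\[
\bigg|\frac1{N_s}\sum_{j=0}^{N_s-1}g(\omega t_j)-\frac1T\int_{t_0}^{t_0+T}g(\omega t)\rd t\bigg|\le\frac{8\sup|g''|}{N_s}.
\]
\end{lemma}

\begin{proof}
For integers $a$ and $b\ne0$,
\[
1\le|a^2+ab-b^2|=|a-b\gamma_0|\,|a-b\gamma_0+\sqrt5\,b| .
\]
Taking $a$ nearest to $b\gamma_0$ gives $\mathrm{dist}(b\gamma_0,\mathbb Z)\ge1/(3|b|)$.

We claim that $\mathrm{dist}(k\alpha,\mathbb Z)\ge1/(6|k|)$ for every integer $k$ with $|k\alpha|>1/2$. This is immediate if $\alpha=M+\gamma_0$. If $\alpha=1/(M+\gamma_0)$, let $b$ be the integer nearest to $k\alpha$. Then $0<|b|\le2|k|\alpha$, and
\[
|k\alpha-b|=\alpha\,|k-bM-b\gamma_0|\ge\frac{\alpha}{3|b|}\ge\frac1{6|k|} .
\]

For $g(\theta)=\ee^{\ii k\theta}$ with $k\ne0$, put $\xi=2\pi k\alpha$. The quadrature error equals
\[
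\frac{|\ee^{\ii N_s\xi}-1|}{N_s}\,\bigg|\frac1{\ee^{\ii\xi}-1}-\frac1{\ii\xi}\bigg| .
\]
If $|\xi|\le\pi$, the last factor is $|-\frac12+\ii(\frac1\xi-\frac12\cot\frac\xi2)|\le1$. If $|\xi|>\pi$, the claim gives $|\ee^{\ii\xi}-1|\ge4\,\mathrm{dist}(k\alpha,\mathbb Z)\ge2/(3|k|)$, so that factor is at most $2|k|$. In both cases the error is at most $4|k|/N_s$.

Finally, the Fourier coefficients $g_k$ of a general $g$ satisfy $\sum_k|k||g_k|\le(\pi/\sqrt3)\sup|g''|$, by the Cauchy--Schwarz inequality and Parseval's identity. Summing over $k$ proves the lemma.
\end{proof}

Let $\chi=1$ if $\hat w$ is recorded and $h\le1$, and let $\chi=0$ otherwise. The Euler--Maruyama residual of \eqref{eq.ito} on a window is
\begin{equation}\label{eq.residual}
\rho(f;\eta)=\frac1T\bigg[f_{t_{N_s}}-f_{t_0}-h\sum_{j=0}^{N_s-1}(\omega\partial_\theta f+\cG_\eta f)_{t_j}-\chi\sum_{j=0}^{N_s-1}\nabla f_{t_j}^\top B\,\Delta w_j\bigg].
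\end{equation}
Here $\Delta w_j=w(t_{j+1})-w(t_j)$, and $B$ is the corresponding component of $\eta$. The residual is affine in $\eta$, and its coefficients are computed from the records.

\begin{lemma}[Euler--Maruyama error, uniformly in $h$]\label{lem.em}
Consider a window with $N_s\min(h,1)\ge1$. Condition on $\mathcal F_{t_0}$, and suppose $\|x(t_0)\|\le r$. For $f$ in a regular family,
\begin{equation}\label{eq.em}
\bigg\|\frac1{N_s}\sum_{j=0}^{N_s-1}f_{t_j}-\mu(f)\bigg\|_2\le\frac{C_r}{\sqrt{N_s\min(h,1)}},\qquad
\|\rho(f;\eta^*)\|_2\le\frac{C_r}{\sqrt{\kappa N_s}},
\end{equation}
where $C_r$ may also depend on $r$ and on the family.
\end{lemma}

\begin{proof}
By \eqref{eq.contract}, $\E\|x(t)\|^2\le C_r$ for $t\ge t_0$. For $g$ in a regular family, put $\tilde g_t=g_t-\bar g(\theta_t)$. Compare $x$ with a solution that starts at time $s$ from an independent point with law $\mu_{\theta_s}$. Since $g$ is Lipschitz, \eqref{eq.contract} gives
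\[
|\E[\tilde g_t\mid\mathcal F_s]|\le C_r\ee^{-\lambda(t-s)}(1+\|x(s)\|),\qquad t\ge s .
\]
Since $\tilde g_s$ is bounded, it follows that
\begin{equation}\label{eq.cov}
|\E\,\tilde g_s\tilde g_t|\le C_r\ee^{-\lambda|t-s|}.
\end{equation}
Also $\omega^2\bar g''=\overline{\cL^2g}$ is uniformly bounded, so Lemma~\ref{lem.quad} applies to $\bar g$.

\emph{First bound.} By \eqref{eq.cov},
\[
\E\Big(\frac1{N_s}\sum_j\tilde f_{t_j}\Big)^2\le\frac{C_r}{N_s}\sum_{j\in\mathbb Z}\ee^{-\lambda|j|h}\le\frac{C_r}{N_s\min(h,1)} .
\]
By Lemma~\ref{lem.quad} and periodicity, $N_s^{-1}\sum_j\bar f(\theta_{t_j})$ differs from $\mu(f)$ by at most $C_r(1/N_s+1/T)$. This proves the first bound.

\emph{Second bound, $\chi=0$.} In this case $\kappa=\min(h,1)$. The boundary term in \eqref{eq.residual} is at most $C_r/T$. Apply the first bound to $\cL f$, and use $\mu(\cL f)=0$.

\emph{Second bound, $\chi=1$.} Now $h\le1$ and $\kappa=1$. Put $g=\cL f$, and write $[t]=t_j$ for $t\in[t_j,t_{j+1})$. By \eqref{eq.ito}, with integrals over the window,
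\begin{equation}\label{eq.three}
T\rho(f;\eta^*)=\int(\nabla f_t-\nabla f_{[t]})^\top\sigma_t\rd W+\int(\tilde g_t-\tilde g_{[t]})\rd t+\int\big(\bar g(\theta_t)-\bar g(\theta_{[t]})\big)\rd t .
\end{equation}
The first integrand equals
\[
(\nabla f^\top\sigma)_t-(\nabla f^\top\sigma)_{[t]}-\nabla f_{[t]}^\top(\sigma_t-\sigma_{[t]}).
\]
The functions $\nabla f^\top\sigma$ and $\sigma$ are Lipschitz, $\nabla f$ is bounded, and $\E\|x(t)-x([t])\|^2\le C_rh$. By It\^o's isometry, the first term of \eqref{eq.three} has $L^2$ norm at most $C_r\sqrt{hT}$.

For the second term, let $b(t)=[t]+h-t\in(0,h]$. Integrate by parts on each sampling interval, and use \eqref{eq.ito} and \eqref{eq.mean}:
\[
\int(\tilde g_t-\tilde g_{[t]})\rd t=\int b(t)\rd\tilde g_t=\int b(t)\,(\widetilde{\cL g})_t\rd t+\int b(t)\,(\nabla g^\top\sigma)_t\rd W .
\]
By \eqref{eq.cov} for $\cL g$ and It\^o's isometry, this has $L^2$ norm at most $C_rh\sqrt T$.

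The third term is at most $C_rT/N_s$ by Lemma~\ref{lem.quad}. Dividing by $T=N_sh$ gives
\[
\|\rho(f;\eta^*)\|_2\le C_r\big(N_s^{-1/2}+h^{1/2}N_s^{-1/2}+N_s^{-1}\big)\le C_rN_s^{-1/2}.\qedhere
\]
\end{proof}

We can now define the estimator. Suppose one trajectory is recorded at the times $0,h,\dots,Nh$, and let $\delta\in(0,1/2]$. Form $l=\lceil\log(2/\delta)\rceil$ consecutive windows, each with $N_s=\lfloor N/l\rfloor$ steps. On window $i=0,\dots,l-1$, solve the linear least-squares problem
\begin{equation}\label{eq.ls}
\hat\eta^{(i)}=\arg\min_\eta\ \sum_{p=0}^{\lceil\log_2N_s\rceil}2^{-p}\sum_{\varphi,\psi}\rho(f_{p,\varphi,\psi};\eta)^2 ,
\end{equation}
taking the solution of least norm if there are several. Let $\hat\eta$ be the coordinatewise median of the $\hat\eta^{(i)}$.

\begin{theorem}[Error from one trajectory]\label{thm.reg}
If $N\min(h,1)\ge C\log(1/\delta)$, then with probability at least $1-\delta$,
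\[
\|\hat\eta-\eta^*\|\le C\sqrt{\frac{\log(1/\delta)}{\kappa N}} .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the limiting regression has full rank.} Suppose that $\eta=(A,B,\Pi,\Sigma)$ satisfies $\mu(\cG_\eta f)=0$ for every $f$ in \eqref{eq.test}. After multiplication by a constant, $f_{p,\varphi,\psi}$ becomes $\varphi\,\psi(x)/(1+4^{-p}\|x\|^2)$. As $p\to\infty$, this converges pointwise to $\varphi\psi$, together with its $x$-derivatives. Its gradient is bounded by $C(1+\|x\|)$ and its Hessian by $C$. Dominated convergence, which needs only second moments here, gives $\mu(\varphi\,\cG_\eta\psi)=0$ for all $\varphi\in\Phi$. By the degree bounds in Lemma~\ref{lem.excite}, $\overline{\cG_\eta\psi}\equiv0$.

The linear monomials give $A\bar x+B\bar u\equiv0$, so $A=0$ and $B=0$ by Lemma~\ref{lem.excite}. The quadratic ones then give $\langle\mathrm{diag}(\Pi_P,\Sigma_P),\overline{zz^\top}\rangle\equiv0$ for all $P$. The same lemma gives $\Pi=0$ and $\Sigma=0$. Thus $\eta=0$.

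Since $\eta$ is finite-dimensional, at each point of $\cP\times[1,3]$ the quadratic form $\sum_{p\le p_0}2^{-p}\sum_{\varphi,\psi}\mu(\cG_\eta f_{p,\varphi,\psi})^2$ is positive definite for some $p_0$. These forms increase with $p_0$ and are continuous on this compact set. So there are $p_0$ and $c_0>0$ such that, on the whole set,
\begin{equation}\label{eq.rank}
\sum_{p\le p_0}2^{-p}\sum_{\varphi,\psi}\mu(\cG_\eta f_{p,\varphi,\psi})^2\ge4c_0^2\|\eta\|^2 .
\end{equation}

\emph{Step 2: one window.} Condition on $\mathcal F_{t_0}$, with $\|x(t_0)\|\le r$. The linear part of $-\rho(f;\eta)$ is
\[
\frac1{N_s}\sum_j(\cG_\eta f)_{t_j}+\frac\chi T\sum_j\nabla f_{t_j}^\top B\,\Delta w_j .
\]
For $\|\eta\|\le1$, the second term has $L^2$ norm at most $C_r/\sqrt T$ by It\^o's isometry. The first is within $C_r(N_s\min(h,1))^{-1/2}$ of $\mu(\cG_\eta f)$ in $L^2$, by Lemma~\ref{lem.em}. Apply this to the basis vectors $\eta$ and to the finitely many rows with $p\le p_0$.

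Suppose $N_s\min(h,1)$ exceeds a large constant depending on $r$. Then all these rows occur in \eqref{eq.ls}, and additional rows cannot lower the smallest singular value. By \eqref{eq.rank} and Markov's inequality, the weighted regression matrix has smallest singular value at least $c_0$ with probability at least $1-\ee^{-8}/2$. On that event,
\[
\|\hat\eta^{(i)}-\eta^*\|^2\le c_0^{-2}\sum_p2^{-p}\sum_{\varphi,\psi}\rho(f_{p,\varphi,\psi};\eta^*)^2 .
\]
The right side has mean at most $C_r/(\kappa N_s)$, by Lemma~\ref{lem.em} and $\sum_p2^{-p}\le2$. A second use of Markov's inequality shows that, with conditional probability at least $1-\ee^{-8}$,
\begin{equation}\label{eq.good}
\|\hat\eta^{(i)}-\eta^*\|\le C_r(\kappa N_s)^{-1/2}.
\end{equation}

\emph{Step 3: most windows start in a fixed ball.} Let $V_i=1+\|x(iT)\|^2$. By \eqref{eq.contract}, there is $C_1\ge1$ with
\[
\E[V_{i+1}\mid\mathcal F_{iT}]\le C_1\ee^{-2\lambda T}V_i+C_1 .
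\]
Put $q=(2\ee C_1V_0)^{-4}$ and fix $r=(2C_1/q)^{1/2}$. Let $J_i$ be the indicator of $\|x(iT)\|>r$. If $T$ is so large that $C_1\ee^{-2\lambda T}\le q/2$, then
\[
\E[V_{i+1}\mid\mathcal F_{iT}]\le2C_1q^{J_i}V_i .
\]
Iterating and using $V_l\ge1$ gives $\E\,q^{-\sum_{i<l}J_i}\le(2C_1)^lV_0$. Therefore
\[
\mathbb P\Big(\sum_{i<l}J_i\ge l/4\Big)\le(2C_1q^{1/4})^lV_0\le\ee^{-l}.
\]

\emph{Step 4: the median.} We have $l\le C\log(1/\delta)$ and $N_s\ge N/(2l)$. So the hypothesis, with $C$ large, ensures the conditions on $N_s\min(h,1)$ and $T$ in Steps 2 and 3.

By successive conditioning, the probability that $k$ specified windows all have $J_i=0$ and violate \eqref{eq.good} is at most $\ee^{-8k}$. The probability that at least $l/4$ windows do so is therefore at most $2^l\ee^{-2l}\le\ee^{-l}$. Together with Step 3, this shows that more than half of the windows satisfy \eqref{eq.good}, with probability at least $1-2\ee^{-l}\ge1-\delta$. Every coordinate of $\hat\eta-\eta^*$ then obeys the same bound.
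\end{proof}

\section{Convergence Analysis}\label{sec.conv}

To answer \textbf{Q3}, we treat both constructions together. An \emph{evaluation rule} $s(K,y)$ maps a gain $K$ and a finite-dimensional data vector $y$ to a triple $(P,Y,S)$. It defines the iteration
\begin{equation}\label{eq.hatpi}
\hat K_0=K_0,\qquad(\hat P_k,\hat Y_k,\hat S_k)=s(\hat K_k,y),\qquad\hat K_{k+1}=(\hat S_k+R)^{-1}\hat Y_k .
\end{equation}
The next lemma replaces the contraction assumption of \citet{cao2024}. As in \citet{pang2022}, the proof combines a local contraction with continuity over finitely many initial steps.

\begin{lemma}[PI with perturbed data]\label{lem.pi}
Let $y^*$ be a continuous function on $\cP\times[1,3]$. Suppose that at each point of this set, and for each admissible $K$, the rule $s$ is smooth near $(K,y^*)$ and $s(K,y^*)=s_K$. Then there are $c,C$ with the following property. If $\varepsilon=\|y-y^*\|\le c$, the iteration \eqref{eq.hatpi} is well defined and converges to some $(\hat P_\infty,\hat K_\infty)$. All its gains, including $\hat K_\infty$, are admissible, and
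\[
\sup_k\big(\|\hat P_k-P_k\|+\|\hat K_k-K_k\|\big)\le C\varepsilon,\qquad 0\preceq P_{\hat K_\infty}-P^*\preceq C\varepsilon^2I .
\]
\end{lemma}

\begin{proof}
Fix a point of $\cP\times[1,3]$. The gain update $\Gamma(K,y)=(S+R)^{-1}Y$ is smooth near $(K,y^*)$ for admissible $K$, because $\Sigma_{P_K}+R\succ0$. By \eqref{eq.gap}, $P_K-P^*=O(\|K-K^*\|^2)$ near $K^*$. Hence $\Gamma(K^*,y^*)=K^*$ and $\partial_K\Gamma(K^*,y^*)=0$.

Admissibility is an open condition. We can therefore choose a closed ball $\mathcal B$ of admissible gains, with center $K^*$ and radius $r>0$, and a closed ball $\mathcal U$ about $y^*$, such that $s$ and $\Gamma$ are smooth on $\mathcal B\times\mathcal U$ and satisfy there
\[
\|\partial_K\Gamma\|\le\tfrac12,\qquad\|\Gamma(K^*,y)-K^*\|\le r/2 .
\]
For $y\in\mathcal U$, the map $\Gamma(\cdot,y)$ is then a contraction of $\mathcal B$ into itself.

By Remark~\ref{rem.pi}, some exact iterate $K_{k_0}$ lies in the interior of $\mathcal B$. Shrink $\mathcal U$ so that the iterates $\hat K_k(y)$ and $\hat P_k(y)$, $k\le k_0$, are smooth on $\mathcal U$, these gains are admissible, and $\hat K_{k_0}(y)\in\mathcal B$. For all $y\in\mathcal U$ the iteration then converges, and its gains lie in one compact set $\mathcal K$ of admissible gains.

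For $y,y'\in\mathcal U$, put $b_k=\|\hat K_k(y)-\hat K_k(y')\|$. We have $b_k\le C\|y-y'\|$ for $k\le k_0$, and $b_{k+1}\le b_k/2+C\|y-y'\|$ for $k\ge k_0$. Thus $\sup_kb_k\le C\|y-y'\|$. Smoothness of $s$ gives the same bound for the value matrices.

Now consider the points of $\cP\times[1,3]$ near the fixed one. Their exact data lie in the concentric ball of half the radius of $\mathcal U$. All gains in $\mathcal K$ are admissible for their systems, with $\cA_K^{-1}$ uniformly bounded. For such a point, taking $y'$ to be its exact data reproduces its exact PI. This proves the first bound locally uniformly, and \eqref{eq.gap} gives the second. A finite cover of $\cP\times[1,3]$ makes the constants uniform.
\end{proof}

Our first convergence theorem concerns expected data, the setting of \eqref{eq.old}.

\begin{theorem}[Convergence with expected data]\label{thm.exact}
Let Assumption~\ref{ass} hold and let $h>0$ be arbitrary. Run PI with the evaluation \eqref{eq.adp}, with $N$ and $\omega$ chosen as described there. If $x(0)\sim\mu_0$, then $\hat P_k=P_k$ for all $k$, and
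\[
\lim_{k\to\infty}\|\hat P_k-P^*\|=0 .
\]
If $x(0)=x_0$ and $\tau\ge C$, then all gains are admissible, the iteration converges, and
\[
\lim_{k\to\infty}\|\hat P_k-P^*\|\le C\ee^{-\lambda\tau}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm.step}(ii), the linear system \eqref{eq.adp} has full column rank at $(K,y^*)$ for every admissible $K$. Its least-squares solution is therefore smooth nearby, and equals $s_K$ at that point. The vector $y^*$ is continuous by Lemma~\ref{lem.periodic}. Apply Lemma~\ref{lem.pi}, Theorem~\ref{thm.step}(i) and Remark~\ref{rem.pi}.
\end{proof}

For one trajectory, the complete algorithm has three steps.
\begin{enumerate}
\item Choose $\omega$ by \eqref{eq.omega}, apply the input \eqref{eq.input}, and take records at the times $0,h,\dots,Nh$.
\item Compute the median $\hat\eta$ of the least-squares solutions \eqref{eq.ls}.
\item Run \eqref{eq.hatpi}, where $s(K,\hat\eta)$ is the triple $s_K$ computed from \eqref{eq.lyap} with the coefficients $\hat\eta$.
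\end{enumerate}

\begin{theorem}[Convergence from one trajectory, uniformly in $h$]\label{thm.main}
Under Assumption~\ref{ass}, there is a constant $C$ with the following property. Let $h\in(0,\infty)$, $\delta\in(0,1/2]$ and $N\min(h,1)\ge C\log(1/\delta)$. For each system in $\cP$, with probability at least $1-\delta$, the algorithm is well defined, its iterates converge, all its gains and their limit $\hat K_\infty$ are admissible, and
\begin{equation}\label{eq.main}
\lim_{k\to\infty}\big(\|\hat P_k-P^*\|+\|\hat K_k-K^*\|\big)\le C\sqrt{\frac{\log(1/\delta)}{\kappa N}},\qquad
0\preceq P_{\hat K_\infty}-P^*\preceq C\,\frac{\log(1/\delta)}{\kappa N}\,I .
\end{equation}
Here $\kappa=1$ if $\hat w$ is recorded, and $\kappa=\min(h,1)$ otherwise. The first bound also holds for $\sup_k(\|\hat P_k-P_k\|+\|\hat K_k-K_k\|)$.
\end{theorem}

\begin{proof}
The operator $\cA_K$ is polynomial in $(K,\eta)$, and it is invertible at $(K,\eta^*)$ when $K$ is admissible. So the rule $s(K,\eta)$ satisfies the hypotheses of Lemma~\ref{lem.pi} with $y^*=\eta^*$. By Theorem~\ref{thm.reg}, with probability at least $1-\delta$,
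\[
\varepsilon=\|\hat\eta-\eta^*\|\le C\sqrt{\log(1/\delta)/(\kappa N)} .
\]
Since $\kappa\ge\min(h,1)$, enlarging the constant in the condition on $N$ ensures $\varepsilon\le c$. Lemma~\ref{lem.pi} and Remark~\ref{rem.pi} now give all the claims.
\end{proof}

\begin{remark}
When $\hat w$ is recorded, $h$ does not appear in \eqref{eq.main}. It only determines how many samples are needed before the bound applies. At a fixed observation time $Nh$ and for $h\le1$, the error is of order $\sqrt h$ when $\hat w$ is recorded, and the bound does not improve with $h$ when it is not. Section~\ref{sec.lower} shows that both orders are sharp. In particular, the rate $O(h)$ cannot hold in general for one trajectory of fixed length collected under $K_0$.
\end{remark}

\section{Optimality of the Rate}\label{sec.lower}

Consider the scalar systems with $A=-1$, $B=b$, $F_1=0$ and $G_1=\sqrt\gamma/b$, that is,
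\begin{equation}\label{eq.scalar}
\rd x=(-x+bu)\rd t+\sqrt\gamma\,u\rd W,\qquad(b,\gamma)\in[1,2]^2 .
\end{equation}
Take $Q=R=1$ and $K_0=0$. This compact family satisfies Assumption~\ref{ass}, so Theorem~\ref{thm.main} holds on it with a single constant.

We compare with every learner of the following kind. On each interval $[jh,(j+1)h)$, it applies any square-integrable exploration signal $u=e$. It may choose this signal from the records up to time $jh$ and from independent random numbers. At time $Nh$ it returns estimates $\hat P$ and $\hat K$. Set $P_K=\infty$ when $K$ is not admissible.

\begin{theorem}[Lower bound]\label{thm.lower}
There is an absolute constant $c>0$ with the following property. Let $h>0$, $\delta\in(0,1/16)$ and $\kappa N\ge\log(1/\delta)$. For every learner, each of the events
\[
|\hat P-P^*|\ge c\sqrt{\frac{\log(1/\delta)}{\kappa N}},\qquad\qquad P_{\hat K}-P^*\ge c\,\frac{\log(1/\delta)}{\kappa N}
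\]
has probability greater than $\delta$ for some system in \eqref{eq.scalar}.
\end{theorem}

\begin{proof}
The Riccati equation reads $1-2P^*-bP^*K^*=0$, with $K^*=bP^*/(1+\gamma P^*)>0$. Therefore
\[
\frac1{K^*}-K^*=\frac{2+\gamma}b,\qquad P^*=\frac1{2+bK^*}.
\]
It follows that $\partial_bK^*>0>\partial_\gamma K^*$ and $\partial_bP^*<0<\partial_\gamma P^*$. By compactness, all four derivatives are at least some $c_1>0$ in absolute value on $[1,2]^2$.

Put $\epsilon=\sqrt{\log(1/\delta)/(\kappa N)}\le1$. We compare $(b,\gamma)=(1,1)$ with one alternative. Given the past records and the learner's random numbers, the input on the next interval is deterministic. With $g(t)=\ee^{-((j+1)h-t)}u(t)$,
\[
x((j+1)h)=\ee^{-h}x(jh)+b\int_{jh}^{(j+1)h}g\rd t+\sqrt\gamma\int_{jh}^{(j+1)h}g\rd W .
\]

If $\kappa=1$, take the alternative $(1,1+\epsilon)$. The next state and the increment of $\hat w$ are conditionally jointly Gaussian. Their mean does not depend on $\gamma$. Their covariance is $\gamma V$, where $V$ does not depend on $\gamma$ and has rank at most two. The conditional Kullback--Leibler divergence of the alternative from $(1,1)$ is thus at most $\epsilon-\log(1+\epsilon)\le\epsilon^2/2$, whether or not $\hat w$ is recorded.

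If $\kappa=h<1$, only the state is recorded, and we take the alternative $(1+\epsilon,1)$. The two conditional laws have the same variance. The divergence is zero if $g=0$, and otherwise it is
\[
\frac{\epsilon^2\big(\int g\rd t\big)^2}{2\int g^2\rd t}\le\frac{\epsilon^2h}2 .
\]

In both cases the chain rule bounds the divergence between the laws of all records by $\kappa N\epsilon^2/2=\frac12\log(1/\delta)$. The Bretagnolle--Huber inequality \citep[Theorem~2.2]{tsybakov2009} states that every test between two laws with divergence at most $D$ errs with probability at least $\frac14\ee^{-D}$ under one of them. Here this probability is at least $\sqrt\delta/4>\delta$.

Apply this to the test that selects the system whose $P^*$ is nearer to $\hat P$. For one of the two systems, $|\hat P-P^*|\ge c_1\epsilon/2$ with probability greater than $\delta$. The same argument gives $|\hat K-K^*|\ge c_1\epsilon/2$ for one of them. Finally, for admissible $K$, identity \eqref{eq.gap} gives
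\[
P_K-P^*=\frac{(1+\gamma P^*)(K-K^*)^2}{2+2bK-\gamma K^2}\ge\frac{(K-K^*)^2}6 ,
\]
because the denominator is positive and at most $2+b^2/\gamma\le6$.
\end{proof}

\begin{remark}[Controllability cannot be dropped]\label{rem.ctrb}
Append to \eqref{eq.scalar} a decoupled state $y\in\R^2$ with $\dot y=(-I+\beta J)y$, where $J$ is the rotation by a right angle. Give it the cost weight $Q_y=\mathrm{diag}(1,2)$, and keep $K_0=0$. The values $\beta=0$ and $\beta=2\pi/h$ produce identical records under every exploration signal. Yet the corresponding block of $P^*$ solves $-2P+\beta(PJ-JP)+Q_y=0$, so it equals $Q_y/2$ only when $\beta=0$. No amount of such data determines $P^*$.
\end{remark}

\section{Conclusion and Discussion}\label{sec.conclusion}

For controllable systems, the $O(h)$ error of ADP can be avoided by the design of the experiment and of the regression. With periodic exploration and phase weights, expected Euler--Maruyama sums recover the Riccati solution at every sampling period. From one trajectory, the optimal error is $\sqrt{\log(1/\delta)/N}$ when the input noise is recorded, and $\sqrt{\log(1/\delta)/(N\min(h,1))}$ when it is not.

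These results concern a modified algorithm, and they do not say that the unweighted scheme of \citet{cao2024} is unbiased. The single-trajectory version needs no prior model, but it estimates the coefficients of the Lyapunov equation once and reuses them at each step. The exploration signal must vary between samples, so a zero-order hold at period $h$ is not covered. The lower bound allows arbitrary adaptive exploration under the given gain $K_0$, but not experiments that also change a continuously acting feedback gain. Finally, our constants come from compactness arguments, and we have neither optimized the number of frequencies nor run numerical experiments. Explicit dependence on the dimension and an extension to nonlinear systems remain open.

\begin{thebibliography}{99}

\bibitem[Bian et~al.(2016)]{bian2016}
T.~Bian, Y.~Jiang, and Z.-P. Jiang. Adaptive dynamic programming for stochastic systems with state and control dependent noise. \emph{IEEE Transactions on Automatic Control}, 61(12):4170--4175, 2016.

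\bibitem[Boyd et~al.(1983)]{boyd1983}
S.~Boyd, Y.~S. Tang, and L.~O. Chua. Measuring Volterra kernels. \emph{IEEE Transactions on Circuits and Systems}, 30(8):571--577, 1983.

\bibitem[Cao et~al.(2024)]{cao2024}
W.~Cao, A.~Capone, S.~Hirche, and W.~Pan. Analyzing the impact of computation in adaptive dynamic programming for stochastic LQR problem. arXiv:2402.09575, 2024.

\bibitem[Cao and Pan(2024)]{caopan2024}
W.~Cao and W.~Pan. Impact of computation in integral reinforcement learning for continuous-time control. In \emph{International Conference on Learning Representations}, 2024.

\bibitem[Gonz\'alez et~al.(2024)]{gonzalez2024}
R.~A. Gonz\'alez, M.~van Haren, T.~Oomen, and C.~R. Rojas. Sampling in parametric and nonparametric system identification: Aliasing, input conditions, and consistency. \emph{IEEE Control Systems Letters}, 8, 2024.

\bibitem[Hansen and Sargent(1983)]{hansen1983}
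L.~P. Hansen and T.~J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. \emph{Econometrica}, 51(2):377--387, 1983.

\bibitem[Hansen and Scheinkman(1995)]{hansen1995}
L.~P. Hansen and J.~A. Scheinkman. Back to the future: Generating moment implications for continuous-time Markov processes. \emph{Econometrica}, 63(4):767--804, 1995.

\bibitem[Huang(2022)]{huang2022}
C.~Huang. A combined invariant-subspace and subspace identification method for continuous-time state-space models using slowly sampled multi-sine-wave data. \emph{Automatica}, 140, 2022.

\bibitem[Jiang and Jiang(2011)]{jiang2011}
Y.~Jiang and Z.-P. Jiang. Approximate dynamic programming for optimal stationary control with control-dependent noise. \emph{IEEE Transactions on Neural Networks}, 22(12):2392--2398, 2011.

\bibitem[Kleinman(1969)]{kleinman1969}
D.~Kleinman. Optimal stationary control of linear systems with control-dependent noise. \emph{IEEE Transactions on Automatic Control}, 14(6):673--677, 1969.

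\bibitem[Liu and Wang(2026)]{liu2026}
Z.~Liu and L.~Wang. Two-stage least-squares identification of linear systems with multiplicative noise. arXiv:2612.34540, 2026.

\bibitem[McLane(1971)]{mclane1971}
P.~McLane. Optimal stochastic control of linear systems with state- and control-dependent disturbances. \emph{IEEE Transactions on Automatic Control}, 16(6):793--798, 1971.

\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Pang et~al.(2022)]{pang2022}
B.~Pang, T.~Bian, and Z.-P. Jiang. Robust policy iteration for continuous-time linear quadratic regulation. \emph{IEEE Transactions on Automatic Control}, 67(1):504--511, 2022.

\bibitem[Shinbrot(1957)]{shinbrot1957}
M.~Shinbrot. On the analysis of linear and nonlinear systems. \emph{Transactions of the ASME}, 79:547--552, 1957.

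\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yao and Zhu(2026)]{yao2026}
C.~Yao and Y.~Zhu. Continuous-time LQR from a single discrete-time off-policy batch. arXiv:2611.29725, 2026.

\bibitem[Zhou et~al.(2025)]{zhou2025}
H.~Zhou, J.~Li, and J.~Zhang. Finite sample analyses for continuous-time linear systems: System identification and online control. In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2509.22741.

\bibitem[Zhu et~al.(2025)]{zhu2025}
Y.~Zhu, Y.~P. Zhang, and H.~Zhang. Optimal-PhiBE: A PDE-based model-free framework for continuous-time reinforcement learning. arXiv:2506.05208, 2025.

\end{thebibliography}

\end{document}
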